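# Dyson's Brownian Motion and the Threefold Way from Finitely Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectra of a Gaussian random matrix at two nearby values of its external parameters have the joint law of Dyson's Coulomb gas at two times. We ask for which couplings $\beta>0$ any random spectrum depending on $k$ parameters can have this property, with no matrices assumed. For $N\ge2$ levels, including the thermodynamic limit, we prove that $\beta$ must be an integer if $k>\beta+1$, that $\beta\in\{1,2,4,8\}$ if $N\ge3$ and $k>3\beta+4$, and that $\beta\in\{1,2,4\}$ if $N\ge4$ and $k>6\beta+7$. The first bound is exact for $N=2$. For $N=3$ and one parameter, every $\beta>1$ occurs.

---

Simons, Lee and Altshuler [1] found that energy levels under an external perturbation are correlated like the particles of the Calogero-Sutherland model, with the square of the perturbation playing the role of time. Narayan and Shastry [2] explained this for Gaussian matrices: the spectra at two values of the parameter have exactly the joint law of Dyson's Brownian gas [3] at two times. The agreement stops at two points, since the randomness of the perturbation is quenched. Their argument extends at once to several parameters (see also Ref. [4]). There is, however, an asymmetry in the correspondence. The gas exists for every coupling $\beta>0$, and the matrices only for $\beta=1,2,4$. Matrix models at general $\beta$ have since been constructed for the equilibrium state [5] and for the Brownian dynamics [6], but they do not decide whether the quenched side of the correspondence can be continued in $\beta$.

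In this paper we show that it cannot, once the number of parameters exceeds a bound that is linear in $\beta$ and independent of the number $N\geq4$ of levels. We assume nothing beyond the two-point laws. The result is a converse to the theorem of von Neumann and Wigner [7], who deduced the codimension of a degeneracy from the type of matrix. Here the level statistics fix the codimension, and then force the levels near a degeneracy to be eigenvalues of real, complex, quaternion or octonion matrices.

In the normalization of Ref. [2], the gas has the generator

$$
\mathcal L=\sum_i\partial_i^2+\beta\sum_{i\ne j}\frac{1}{\lambda_i-\lambda_j}\partial_i-\frac1{a^2}\sum_i\lambda_i\partial_i,\qquad a^2=\frac{2N}{\pi^2\beta}.\tag{1}
$$

Its equilibrium density is proportional to $|\Delta(\lambda)|^\beta\exp(-\sum\lambda_i^2/2a^2)$, where $\Delta$ is the Vandermonde product. On symmetric functions $\mathcal L$ is self-adjoint, with a complete set of polynomial eigenfunctions [8]. Integration by parts against these shows that its domain contains all smooth symmetric functions with polynomially bounded derivatives. By the *two-time law* we mean the equilibrium joint law of the unlabelled configurations at times $0$ and $\tau$.

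We define a *Dyson family with $k$ parameters* to be a collection of random $N$-point spectra $\Lambda(x)$ on one probability space, indexed by the sphere $|x|=a$ in $\mathbb R^{k+1}$, with the following property. Whenever $x\cdot x'>0$, the pair $(\Lambda(x),\Lambda(x'))$ has the two-time law with

$$
\tau=-a^2\ln(x\cdot x'/a^2).\tag{2}
$$

For $k=1$ this is the change of variables of Ref. [2]. For $N=\infty$ the sphere is replaced by $\mathbb R^k$, and the spectra are locally finite configurations with the vague topology. The law of each pair is then required to be the limit, along one fixed sequence $N\to\infty$, of the two-time law with $\tau=|x-x'|^2/2$. No continuity in $x$ is assumed, and no condition is placed on three or more points.

Our main result is that, *if a Dyson family exists with coupling $\beta>0$, with $k$ parameters and with $N\le\infty$ levels, then*

$$
N\ge2,\ \ k>\beta+1\quad\Longrightarrow\quad\beta\text{ is an integer},\tag{3a}
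$$

$$
N\ge3,\ \ k>3\beta+4\quad\Longrightarrow\quad\beta\in\{1,2,4,8\},\tag{3b}
$$

$$
N\ge4,\ \ k>6\beta+7\quad\Longrightarrow\quad\beta\in\{1,2,4\}.\tag{3c}
$$

Thus two parameters already exclude every $\beta<1$, and for $N\ge3$ fourteen exclude $\beta=3$. The values $\beta=1,2,4$ occur for every $k$ and finite $N$: take the spectrum of $\sum_\alpha x_\alpha V_\alpha$, with independent matrices $V_\alpha$ of weight $\exp(-\mathrm{Tr}\,V^2/2)$. Octonion matrices give $\beta=8$ for $N=3$ in the same way [9].

The proof uses only nearby pairs $x,x'$. We magnify the region where $m$ levels almost coincide, and find that they become the roots of a polynomial in the parameters. The decay of correlations restricts this polynomial until a matrix algebra can be read off from it. Constants $C,c>0$ and error terms below are uniform along the sequence $N\to\infty$.

We first show that a Dyson family is automatically smooth. Let $S(z)=\sum_j(\lambda_j-z)^{-1}$ and $M=1+|S(\mathrm i)|$. We use the local law of Bourgade, Mody and Pain [10]: with the spectrum scaled to $[-2,2]$, the empirical Stieltjes transform at $\mathrm i\eta$ differs from that of the semicircle by $O(1/N\eta)$ in every $L^p$, for all sufficiently small $\eta>0$. With $\eta=\pi/N$, this bounds every moment of $M$ uniformly in $N$.

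Direct calculation gives

$$
\mathcal LS=(1-\beta/2)S''+\beta SS'+a^{-2}(zS)',\tag{4}
$$

where primes denote $z$-derivatives. Also, $\nabla_\lambda S^{(p)}\cdot\nabla_\lambda S^{(q)}$ is a constant multiple of $S^{(p+q+3)}$. Hence $\mathcal L^nS$ is a polynomial of degree at most $n+1$ in $S$ and its derivatives, whose coefficients are fixed polynomials in $z$ and $a^{-2}$. Since $\mathrm{Im}\,S(\mathrm i)=\sum_j(1+\lambda_j^2)^{-1}$, we have $|S^{(p)}(z)|\le CM|\mathrm{Im}\,z|^{-p-1}$ for bounded $z$.

For $\phi\in C_c^\infty(\mathbb R)$, put $X_\phi=\sum_j\phi(\lambda_j)$. The Helffer-Sjöstrand formula reads $X_\phi=\pi^{-1}\int\bar\partial\tilde\phi(z)\,S(z)\,d^2z$, where $\tilde\phi$ is a compactly supported extension with $\bar\partial\tilde\phi$ vanishing to any desired order on the real axis. It follows that

$$
|\mathcal L^nX_\phi|\le C_nM^{n+1},\qquad|\nabla X_\phi|^2\le CM.\tag{5}
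$$

In a Dyson family, $\langle X_\phi(x)X_\phi(x')\rangle$ equals $\langle X_\phi e^{\tau\mathcal L}X_\phi\rangle$, or the limit of this as $N\to\infty$. By Eq. (5), all its $\tau$-derivatives are bounded on $[0,\infty)$, so it is a smooth function of $(x,x')$ near the diagonal. The field $X_\phi(x)$ therefore has a smooth version whose local Sobolev norms are all square integrable. Its local $L^2$ norm has all moments, again by Eq. (5). Now use

$$
\|X\|_{C^n}\le C\|X\|_{L^2}^{1-\gamma}\|X\|_{H^s}^{\gamma},\qquad\gamma=(n+k)/s,
$$

with $s$ large. Hölder's inequality shows that *every local $C^n$ norm of $X_\phi$ has finite moments of all orders*.

We next isolate a cluster of $m$ levels, with $m$ finite and $2\le m\le N$. Take bounded open intervals $J_0,\dots,J_3$, each containing the closure of the one before. Let $W_0$ be the event that $J_3$ contains exactly $m$ levels, all in $J_0$. We choose the intervals so that $W_0$ has probability at least $c$. This is clearly possible for fixed $N$. It is possible uniformly for large $N$ because the equilibrium gas converges to a simple stationary point process of positive density [11].

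Let $W$ be the event that $J_2$ contains exactly $m$ levels, all in $J_1$. Fix smooth functions $\phi,\theta,\chi$ with values in $[0,1]$. We take $\phi$ supported in $J_2$ and equal to $1$ on $J_1$, $\theta$ supported in $J_3\setminus J_0$ and equal to $1$ on $J_2\setminus J_1$, and $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Then

$$
\psi=\chi(X_\theta)\,\chi(X_\phi-m)
$$

equals $1$ on $W_0$ and is supported in the interior of $W$.

On $W$, let $y_1,\dots,y_m$ be the positions of the $m$ levels relative to their mean, so that $y$ lies in the hyperplane $Y=\{\sum y_i=0\}$. Write

$$
\prod_i(z-y_i)=z^m+\sum_{l=2}^mc_lz^{m-l}.
$$

Each $c_l$ is a polynomial in $X_{\lambda\phi},\dots,X_{\lambda^m\phi}$, and we use this polynomial to define it off $W$ as well. Thus $\psi$ and the $c_l$ are smooth fields whose local $C^n$ norms have all moments. We set

$$
(f,g)=\int_Yfg\,|\Delta(y)|^\beta dy,\qquad d=m-1+\tfrac12\beta m(m-1).\tag{6}
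$$

The ball of radius $R$ in $Y$ has weight proportional to $R^d$.

Given $W$ and the levels outside $J_2$, the cluster has density $Z^{-1}|\Delta|^\beta\prod_iw(\lambda_i)$ on $J_1^m$. Here

$$
w(s)\propto e^{-s^2/2a^2}\prod_{\rm outside}|s-\lambda_j|^\beta
$$

is normalized to have supremum $1$ on $J_1$. Comparison with $S(\mathrm i)$ gives $K\equiv1+\sup_{J_1}|w'/w|\le CM$. Consequently $w\ge e^{-CK}$ and $cK^{-d-1}\le Z\le C$. The lower bound on $Z$ comes from confining the cluster to an interval of length $c/K$ near the maximum of $w$.

We now integrate out the mean of the cluster and the outside levels, using the moments of $K$. On $W$, the density of $y$ is at most $C|\Delta(y)|^\beta$. When weighted with $\psi^2$ it is $\rho(y)|\Delta(y)|^\beta$, where $\rho$ is bounded and Lipschitz uniformly in $N$, and

$$
\rho_0\equiv\rho(0)\ge c\,\langle1_{W_0}e^{-CK}\rangle\ge c.\tag{7}
$$

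For $N=\infty$ we pass to a subsequence along which $\rho$ converges.

Over short times a tight cluster evolves as if it were alone. To make this precise, let $L$ be the first two terms of Eq. (1) for $m$ particles, acting on functions on $Y$. If $f$ is a symmetric polynomial times $e^{-\sigma|y|^2}$ with $\sigma>0$, put $\Phi_f=\psi f(y/\epsilon)$. Then

$$
\epsilon^2\mathcal L\Phi_f-\Phi_{Lf}=\epsilon\psi\sum_{i=1}^m\frac{w'}{w}(\lambda_i)\,\partial_if+2\epsilon\nabla\psi\cdot\nabla f+\epsilon^2f\,\mathcal L\psi,\tag{8}
$$

with $f$ and its derivatives evaluated at $y/\epsilon$. By Eq. (5), this is bounded by $C\epsilon M^21_W(|f|+|\nabla f|)$. The event $M>\epsilon^{-1/4}$ contributes less than any power of $\epsilon$ to its mean square. On the complement we use the bound on the density of $y$. The $L^2$ norm of Eq. (8) is therefore $O(\epsilon^{(d+1)/2})$, while that of $\Phi_f$ is $O(\epsilon^{d/2})$.

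Let $h$ be a symmetric polynomial on $Y$, homogeneous of degree $j$, with $Lh=0$. The solution of $\partial_tg_t=Lg_t$ starting from $g=he^{-\sigma|y|^2}$ is

$$
g_t=(1+4\sigma t)^{-d/2-j}\,h\,\exp\!\big[-\sigma|y|^2/(1+4\sigma t)\big].\tag{9}
$$

Since $e^{\tau\mathcal L}$ is a contraction, Duhamel's formula and Eq. (8) give $\|e^{\epsilon^2t\mathcal L}\Phi_g-\Phi_{g_t}\|=O(\epsilon^{(d+1)/2})$ for bounded $t$. From now on $x\in\mathbb R^k$ denotes normal coordinates about a base point in parameter space. Taking the scalar product with $\Phi_f$, we obtain

$$
\lim_{\epsilon\to0}\frac{\langle\Phi_f(0)\,\Phi_g(\epsilon x)\rangle}{\rho_0\epsilon^d}=(f,g_t),\qquad t=\tfrac12|x|^2.\tag{10}
$$

This includes $N=\infty$, because the errors are uniform and $\Phi_f$ is a bounded continuous function of the configuration.

We can now carry out the magnification. On the sphere we first apply an independent uniform rotation to the smooth fields. In $\mathbb R^k$ we apply an independent shift, uniform in the unit ball. Neither changes the two-point laws.

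Let $T_l^\epsilon(x)$ be the Taylor polynomial of degree $l$ at $x=0$ of $\epsilon^{-l}c_l(\epsilon x)$. Outside an event of probability smaller than any power of $\epsilon$, the local $C^{m+1}$ norms of $\psi$ and the $c_l$ are at most $\epsilon^{-1/2}$. For bounded $x$ we then have

$$
\epsilon^{-l}c_l(\epsilon x)=T_l^\epsilon(x)+O(\epsilon^{1/2}),\qquad\psi(\epsilon x)=\psi(0)+O(\epsilon^{1/2}),\tag{11}
$$

and the first relation may be differentiated up to $l$ times. On the finite-dimensional space of tuples $T=(T_2,\dots,T_m)$ of polynomials with $\deg T_l\le l$, define the measure

$$
\mu_\epsilon(\,\cdot\,)=\rho_0^{-1}\epsilon^{-d}\big\langle\psi(0)^2\,1\{T^\epsilon\in\cdot\,\}\big\rangle.
$$

Under $\mu_\epsilon$, the polynomial with coefficients $T(0)$ has real roots, with density $\rho_0^{-1}\rho(\epsilon y)|\Delta(y)|^\beta$.

Let $f_0=e^{-|y|^2/4}$, evaluated at these roots. The finite measures $f_0\mu_\epsilon$ are tight as $\epsilon\to0$. Indeed, Eqs. (10) and (11) with $g=e^{-\sigma|y|^2}$ give

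$$
\rho_0^{-1}\epsilon^{-d}\Big\langle\Phi_{f_0}(0)\,\psi(\epsilon x)\big[1-e^{-\sigma|y(\epsilon x)|^2/\epsilon^2}\big]\Big\rangle\longrightarrow(f_0,1-g_t),
$$

and the right side vanishes as $\sigma\to0$. By Eq. (11), $T(x)$ is therefore tight for each $x$, and finitely many such values determine $T$. Along a subsequence, $f_0\mu_\epsilon$ converges weakly to $f_0\mu$ for a locally finite measure $\mu$.

This measure is invariant under the translations $T\mapsto T(\,\cdot+v)$. To see this, integrate a compactly supported Lipschitz function against $\mu_\epsilon$, and move the base point to $\epsilon v$. On the sphere this is done by a rotation, which leaves the integral unchanged and acts on the magnified coordinates as $x\mapsto x+v+O(\epsilon^2)$, together with derivatives. In $\mathbb R^k$ it changes the law of the base point by $O(\epsilon)$ in total variation. The integral then changes by $O(\epsilon)$, since the density bound holds at each base point. In both cases Eq. (11) shows that the new Taylor polynomials are $T^\epsilon(\,\cdot+v)+O(\epsilon^{1/2})$ whenever either set is bounded. The new weight is $\psi(0)^2+O(\epsilon^{1/2})[\psi(0)+\psi(\epsilon v)]$. By the density bound, these errors contribute $O(\epsilon^{1/2})$.

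It follows that, for $\mu$-almost every $T$, the polynomial $z^m+\sum_lT_l(x)z^{m-l}$ has real roots for all rational $x$, and hence for all $x$. We now write $y(x)$ for these roots, in decreasing order. As an unlabelled configuration, $y(0)$ is distributed as $|\Delta(y)|^\beta dy$. Moreover, for $f=he^{-|y|^2/2}$ with $h$ as in Eq. (9),

$$
\int f(y(x))\,f(y(x'))\,d\mu=(f,f)\,\big(1+\tfrac12|x-x'|^2\big)^{-d/2-j}.\tag{12}
$$

The right side is $(f,f_t)$ at $t=|x-x'|^2/2$. To pass to the limit in Eq. (10), note that $f/f_0$ is bounded on real-rooted polynomials, and that $f$, which vanishes at infinity, extends to a bounded uniformly continuous function of arbitrary coefficients. Equation (11) then applies.

We now determine the structure of $\mu$. The function $|y(x)|^2=-2T_2(x)$ is a nonnegative polynomial of degree at most two. Hence

$$
|y(x)|^2=b^2+|u+Gx|^2,
$$

where $G$ is an $r\times k$ matrix of rank $r$ and $u\in\mathbb R^r$. We fix $G$ as the Cholesky factor, in echelon form, of the quadratic part. Since $|T_l|\le C|y|^l$, each $T_l$ is bounded, and so constant, along directions in the kernel of $G$. Therefore

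$$
y(x)=F(u+Gx),\qquad|F(u)|^2=b^2+|u|^2,\tag{13}
$$

for a map $F$ on $\mathbb R^r$ whose elementary symmetric functions are polynomials.

A translation fixes $F$ and $G$ and replaces $u$ by $u+Gv$. As $G$ is onto, translation invariance and Fubini's theorem give $\mu=\nu(dF,dG)\,du$ for a $\sigma$-finite measure $\nu$. If $\omega_r$ is the volume of the unit ball, the law of $y(0)$ yields

$$
\int_{b<R}\omega_r(R^2-b^2)^{r/2}d\nu=\text{const}\times R^d\qquad\text{for all }R>0,\tag{14}
$$

with a positive constant. Letting $R\to\infty$, we find $r\le d$ almost everywhere.

The opposite inequality comes from the decay in Eq. (12). Let $A_R$ be the average of $f(y(x))$ over a centred Gaussian $x$ of covariance $R^2I$. The right side of Eq. (12) is at most $C|x-x'|^{-\alpha}$ for $0<\alpha<d+2j$, and this power is locally integrable for $\alpha<k$. Together with Plancherel's theorem in $u$, this gives

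$$
\int A_R^2\,d\mu=\int d\nu\int_{\mathbb R^r}\big|\widehat{f\circ F}(q)\big|^2e^{-R^2|G^Tq|^2}\frac{dq}{(2\pi)^r}=O(R^{-\alpha})\tag{15}
$$

for every $0<\alpha<\min(k,d+2j)$.

The function $f\circ F$ is a polynomial times a Gaussian. If it has a nonzero moment of order $n$, the inner integral is at least $c(F,G)R^{-r-2n}$ for large $R$, with $c(F,G)>0$. Fatou's lemma therefore shows that, for $\nu$-almost every $(F,G)$,

$$
f\circ F\text{ has no nonzero moment of order }n\text{ if }\ r+2n<\min(k,d+2j).\tag{16}
$$

Suppose that $k>d$, and take $h=1$. Then $f\circ F$ is positive, so Eq. (16) with $n=0$ forces $r\ge d$. Thus $r=d$, and *$d$ is an integer*. For $m=2$ we have $d=\beta+1$, which proves Eq. (3a).

With $r=d$, Eq. (14) says that $\int(1-b^2/R^2)_+^{d/2}d\nu$ does not depend on $R$. Hence $b=0$ almost everywhere, and $\nu$ is finite and nonzero. The $l$th elementary symmetric function of $F(u)$ has degree at most $l$ and is bounded by $C|u|^l$, so it is homogeneous of degree $l$.

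For the rest of the proof we assume that

$$
m\ge3,\qquad k>d+2(m-2).\tag{17}
$$

If $3\le j\le m$, Eq. (16) makes the homogeneous polynomial $h\circ F$ orthogonal, with Gaussian weight, to all polynomials of degree at most $j-2$. Write it as $P_0+|u|^2P_1$ with $P_0$ harmonic. Pairing with $P_1$ gives $P_1=0$. Thus *$h\circ F$ is harmonic on $\mathbb R^d$*.

We apply this to the polynomials

$$
h_j=\sum_{0\le n\le j/2}\alpha_n|y|^{2n}L^np_j,\qquad\alpha_0=1,\quad\alpha_n=\frac{-\alpha_{n-1}}{2n(d+2j-2n-2)},
$$

where $p_j=\sum_iy_i^j$ and $3\le j\le m$. They satisfy $Lh_j=0$, because for homogeneous $P$

$$
L(|y|^{2n}P)=|y|^{2n}LP+2n(d+2n-2+2\deg P)|y|^{2n-2}P.
$$

Together with $|y|^2$ they generate $p_2,\dots,p_m$. The gradients of $|y|^2,h_3,\dots,h_m$ therefore span $Y$ wherever the $y_i$ are distinct.

Integrating by parts, once in $\mathbb R^d$ and once in $Y$, and using the law of $y(0)$, we find

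$$
\begin{aligned}
\int d\nu\int|\nabla(h_j\circ F)|^2e^{-|u|^2/2}du&=j\int d\nu\int(h_j\circ F)^2e^{-|u|^2/2}du\\
&=j\,(h_j^2,e^{-|y|^2/2})=(|\nabla h_j|^2,e^{-|y|^2/2})\\
&=\int d\nu\int\big|(\nabla h_j)\circ F\big|^2e^{-|u|^2/2}du.
\end{aligned}\tag{18}
$$

On the other hand, $\prod_i(z+F_i(u))$ is a hyperbolic polynomial, that is, it is homogeneous and has only real roots in $z$. For such a polynomial, when the sum of squares of the roots is a positive definite quadratic form, the associated scalar product of two points is at most the scalar product of their ordered root vectors [12]. Here this reads $u\cdot u'\le F(u)\cdot F(u')$, or

$$
|F(u)-F(u')|\le|u-u'|.
$$

For almost every $F$ the roots are distinct on an open set of full measure. There $F$ is analytic and $I-DF\,DF^T\ge0$ on $Y$. By Eq. (18), this matrix annihilates every $\nabla h_j$. It also annihilates $y$, since $|F(u)|=|u|$. Hence

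$$
DF\,DF^T=I\quad\text{on }Y.\tag{19}
$$

Equation (19) is enough to recover the matrices. Identities of this kind go back to Cartan's classification of isoparametric cubics, which Tkachev has treated by Jordan algebras [13]. A related rigidity theorem for hyperbolic polynomials is due to Wei [14]. In our setting there is a short direct argument.

On $\mathcal A=\mathbb R\oplus\mathbb R^d$, with points $\xi=(s,u)$, put $\ell_i(\xi)=s/\sqrt m+F_i(u)$. Then $\sum\ell_i^2=|\xi|^2$, and by Eq. (19) the gradients of the $\ell_i$ are orthonormal wherever the $\ell_i$ are distinct. Fix such a point $\xi$, and call the gradients there $e_i$. Differentiating the sum of squares gives $\xi=\sum\ell_i(\xi)e_i$.

For any $v\in\mathbb R^m$, the gradient of $v\cdot\ell$ has constant length, so its integral curves are straight lines. Following them gives $\ell(\xi+\sum v_ie_i)=\ell(\xi)+v$ for small $v$. In other words, $\ell(\sum t_ie_i)=t$ for $t$ near $\ell(\xi)$. Differentiating in $t_i$, we see that the unit vector $\nabla\ell_i$ equals $e_i$ at all these points.

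Now $\sum\ell_i^3$ is a cubic form on $\mathcal A$, so the formula $\xi*\xi=\frac13\nabla\sum\ell_i^3$ defines a commutative bilinear product. The square of $\sum t_ie_i$ is $\sum t_i^2e_i$ for an open set of $t$, and therefore

$$
e_i*e_j=\delta_{ij}e_i.\tag{20}
$$

A dense set of elements thus lie in associative subalgebras, so $\mathcal A$ is power-associative. The constant vector $e=\nabla\sum\ell_i$ is its unit. Since $e\cdot(\xi*\xi)=|\xi|^2$, a sum of squares vanishes only if every term is the square of zero, which means that $\mathcal A$ is formally real. By Eq. (20), its rank is $m$ and the $\ell_i$ are its eigenvalues.

Jordan, von Neumann and Wigner [15] proved that a finite-dimensional commutative, power-associative, formally real algebra is a direct sum of simple Jordan algebras. The simple ones of rank $m\ge3$ are the $m\times m$ Hermitian matrices over the reals, complex numbers or quaternions, and the $3\times3$ Hermitian matrices over the octonions.

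It remains to exclude a nontrivial direct sum. In that case, adding a multiple of the unit of one summand would move its eigenvalues rigidly through the others. The set of $|u|\le1$ for which two roots are within $\delta$ would then have volume at least $c(F)\delta$ for small $\delta$. By the law of $y(0)$, the $\nu$-integral of this volume is $O(\delta^{1+\beta})$. Fatou's lemma shows that $\mathcal A$ is simple for almost every $F$.

Finally, $\dim\mathcal A=d+1=m+\beta m(m-1)/2$, so $\beta$ is the dimension of one of the four division algebras, with $\beta=8$ allowed only for $m=3$. Condition (17) reads $k>3\beta+4$ for $m=3$ and $k>6\beta+7$ for $m=4$. This proves Eqs. (3b) and (3c). Under condition (17), Eq. (13) also identifies the magnified levels as the eigenvalues of a traceless matrix $u+Gx$ depending affinely on the parameters.

The case $N=\infty$ covers approximate models as well. Suppose that a sequence of random spectra over $\mathbb R^k$, of any origin, has two-point laws converging to those required of a Dyson family. Its finite-dimensional laws are tight, and their limits along an ultrafilter are consistent, so Kolmogorov's extension theorem produces a Dyson family. The restrictions (3) therefore apply. The same argument turns the Gaussian matrices into families with $N=\infty$ and $\beta=1,2,4$. Here one uses Eq. (5), which makes the two-time laws equicontinuous in $\tau$, to find a sequence along which they converge locally uniformly in $\tau$.

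Some lower bound on $k$ is really needed, as two examples show. For $N=2$, suppose that $\beta$ is an integer or that $k\le\beta+1$. There is then a real Wishart matrix $\Sigma$ of size $k+1$ with $\beta+1$ degrees of freedom, defined by $\langle e^{-\mathrm{Tr}\,\Theta\Sigma/2}\rangle=\det(1+\Theta)^{-(\beta+1)/2}$ for $\Theta\ge0$ [16]. With an independent standard Gaussian vector $\zeta$, set

$$
\lambda_\pm(x)=\big(\zeta\cdot x\pm\sqrt{x\cdot\Sigma x}\,\big)/\sqrt2.
$$

In the gas, the centre of mass is an Ornstein-Uhlenbeck process with correlation $e^{-\tau/a^2}$. The quantity $Q=(\lambda_+-\lambda_-)^2/2a^2$ is an independent squared radial Ornstein-Uhlenbeck process of dimension $\beta+1$, for which

$$
\big\langle e^{-[pQ(0)+qQ(\tau)]/2}\big\rangle=\big[(1+p)(1+q)-pq\,e^{-2\tau/a^2}\big]^{-(\beta+1)/2}.
$$

Under Eq. (2), both agree with the construction. Hence *for $N=2$ a Dyson family exists if and only if $\beta$ is an integer or $k\le\beta+1$*. This is Gindikin's range for Wishart matrices [16]. His theorem does not by itself give the necessity, since the two-point laws prescribe only the $2\times2$ compressions of $\Sigma$.

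For the second example, we show that *for $N=3$ and $k=1$ a Dyson family exists for every $\beta>1$*. Rescale so that $a=1$, and take the spectrum of $A\cos\vartheta+B\sin\vartheta$, where the complex Hermitian matrices $A,B$ have joint density proportional to

$$
\big|\det[A,B]\big|^{\beta-2}\exp\!\big[-\tfrac12\mathrm{Tr}(A^2+B^2)\big].\tag{21}
$$

The angular part of this weight is a power of the Jarlskog invariant, which appears in Dunkl's work on the intertwining operator for $S_3$ [17].

The density is invariant under rotations of the pair $(A,B)$, so it suffices to compare the angles $0$ and $\vartheta$. In the eigenbasis of $A$,

$$
|\det[A,B]|=2\,|\Delta(\lambda)\,\mathrm{Im}(B_{12}B_{23}B_{31})|.
$$

Thus Eq. (21) is normalizable for $\beta>1$, the eigenvalues $\lambda$ of $A$ have the equilibrium law, and $B$ in this basis is independent of $\lambda$.

For fixed $\lambda$, the matrix $H=\mathrm{diag}\,\lambda+\sqrt{2t}\,B$ has density proportional to

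$$
t^{-3(1+\beta)/2}\,\big|\mathrm{Im}(H_{12}H_{23}H_{31})\big|^{\beta-2}\exp\!\big[-\mathrm{Tr}(H-\mathrm{diag}\,\lambda)^2/4t\big].
$$

Let $f$ be a symmetric polynomial in the eigenvalues of $H$. Then $U(\lambda,t)=\langle f\rangle$ is a symmetric polynomial in $\lambda$, of degree at most $\deg f$. With $L$ now acting on all three $\lambda_i$, differentiation of the density gives

$$
(\partial_t-L)U=\sum_{i<j}\frac{\big\langle f\,[(\lambda_i-\lambda_j)|H_{ij}|^2/t-\beta(H_{ii}-H_{jj})]\big\rangle}{2t(\lambda_i-\lambda_j)}.\tag{22}
$$

Each term vanishes. For the pair $(1,2)$, use a diagonal unitary to make $H_{12}=\varrho\sin\omega$ positive, with $H_{11}-H_{22}=2\varrho\cos\omega$ and $0<\omega<\pi$. Real rotations of the first two basis vectors shift $\omega$. They preserve the spectrum, the quantity $\mathrm{Im}(H_{23}H_{31})$, and Lebesgue measure on $(H_{13},H_{23})$. Along such an orbit the weight is $\sin^{\beta-1}\!\omega\;e^{\kappa\cos\omega}d\omega$, with $\kappa=(\lambda_1-\lambda_2)\varrho/2t$. The square bracket in Eq. (22) equals $2\varrho(\kappa\sin^2\omega-\beta\cos\omega)$. The integrand is thus a multiple of the derivative of $\sin^\beta\!\omega\;e^{\kappa\cos\omega}$, and integrates to zero.

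It follows that $U=e^{tL}f$. The conditional mean of $f$ at the angle $\vartheta$ is $U(\lambda\cos\vartheta,\frac12\sin^2\vartheta)$, which equals $e^{\tau\mathcal L}f$ when $e^{-\tau}=\cos\vartheta$. The laws have Gaussian tails and are determined by their moments, so this completes the construction.

In summary, we have shown that the two-point correspondence of Narayan and Shastry has a converse. For $N\ge4$ levels, including the thermodynamic limit, and more than $6\beta+7$ parameters, a Dyson family exists exactly when $\beta=1,2$ or $4$. For $N=3$ and more than $3\beta+4$ parameters, the only further value is $\beta=8$. For $N=2$ the answer is complete for every number of parameters. We have not shown that the bounds are optimal for $N\ge3$, and for $N\ge4$ we do not know whether a Dyson family with even one parameter exists at any $\beta$ other than $1,2,4$.
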